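# Fast Dimension Reduction Using Only Bernstein's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Ailon and Liberty proved that for $k\le d^{1/2-\delta}$ one can reduce dimension from $\ell_2^d$ to $\ell_2^k$ or $\ell_1^k$, with Gaussian tails for the distortion, in time $O(d\log k)$ and with $O(d)$ random bits. Their proof uses Talagrand's inequality, norm interpolation, dual BCH codes and a quantitative central limit theorem. Later and simpler Euclidean constructions rest on restricted isometry estimates. We give a short proof of the full theorem that needs none of these tools. We write the input as an array, flip its signs at random, apply a Walsh–Hadamard transform to each column, and cut the rows into new columns. The entries within one row are independent, so the scalar Bernstein inequality shows that the largest column norm decreases geometrically. The same inequality finishes the proof for both norms, with tail constants that do not depend on $\delta$.

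**Keywords** Johnson–Lindenstrauss transform · Walsh–Hadamard transform · Bernstein's inequality

## 1 Introduction

A suitably normalized random $k\times d$ matrix preserves the length of a fixed vector up to a factor $1\pm\varepsilon$, except with probability $e^{-\Omega(k\varepsilon^2)}$. This fact goes back to Johnson and Lindenstrauss [1]. Applying a dense matrix takes $O(kd)$ operations, and Ailon and Chazelle [2] showed how to do better by first spreading out the vector with random signs and a Walsh–Hadamard transform. Ailon and Liberty [3, Theorem 2.2] then achieved time $O(d\log k)$ for every $k\le d^{1/2-\delta}$, with either the Euclidean or the Manhattan norm on the target.

The proof in [3] makes the $\ell_4$ norm of the input small and then applies a code matrix. Both steps need concentration for vector-valued sums. A second pass through the argument, in mixed norms, lowers the time from $O(d\log d)$ to $O(d\log k)$.

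Simpler constructions have since been found in the Euclidean case. Bamberger and Krahmer [4] follow a subsampled Hadamard transform by a dense matrix, and Iwen, Schmidt and Tavakoli [5] do so with a block-diagonal first stage. Jain, Pillai, Sah, Sawhney and Smith [6] use Kac's walk; see also Chiclana [7]. These constructions allow $k$ within polylogarithmic factors of $\sqrt d$. Their analyses, however, import restricted isometry bounds proved by chaining, such as that of Rudelson and Vershynin [8], together with the theorem of Krahmer and Ward [9]. Iterated randomized Hadamard transforms without a code matrix were studied by Ailon and Rauhut [10] for restricted isometries. Sun and Xu [11] recently studied them for general sets, with logarithmic losses in the target dimension.

### 1.1 Our Results

We prove the theorem of Ailon and Liberty at full strength: both norms, all $\varepsilon$ at once, time $O(d\log k)$ and $O(d)$ random bits. Every random quantity whose tail we estimate is a sum of independent real variables. The one tail bound we need is proved in Sect. 3. Table 1 compares the ingredients.

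**Table 1** Tools used to analyze fast transforms for $k\le d^{1/2-\delta}$

| Proof | Target | Tools |
|---|---|---|
| Ailon–Liberty [3] | $\ell_2$, $\ell_1$ | Talagrand's inequality, Riesz–Thorin, dual BCH codes, mixed norms, a nonuniform Berry–Esseen bound |
| Via restricted isometries [4–6] | $\ell_2$ | Chaining, the Krahmer–Ward theorem |
| This paper | $\ell_2$, $\ell_1$ | The scalar Bernstein inequality |

Here is the idea. Arrange a unit vector in columns of length $n\approx k^{1+\delta}$, and suppose that each column has squared norm at most $\mu$. Apply an independent randomized Hadamard transform to each column. Every row now has independent entries, and its squared norm is at most $(1+k\mu)/n$ except with probability $e^{-\Omega(k)}$. Making the rows into columns therefore improves $\mu$ by a factor of about $k^{-\delta}$. After about $1/\delta$ rounds we have $\mu\le 1/k$, and then a single row estimates the norm of the whole vector. A row has only $d/n$ entries, so we can afford to multiply it by a dense matrix.

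Several ingredients are borrowed. Randomized Hadamard transforms come from [2]. Repeating them $O(1/\delta)$ times to contract a norm, and working in blocks, come from [3]. Bounding the masses of buckets and then using the independence of their signed sums appears in Dasgupta, Kumar and Sarlós [12]. The dense last stage is as in [4, 5], and its analysis is standard [13]. The alternation of rows and columns is analogous to Håstad's square lattice shuffle [14]. What is new, to our knowledge, is the contraction of the largest column norm by exchanging rows and columns (Lemma 4.2), and the resulting scalar proof of the theorem.

## 2 Preliminaries

Running time counts arithmetic operations on real numbers, as in [3]. For $n$ a power of two, $H$ denotes the normalized $n\times n$ Walsh–Hadamard matrix. It is orthogonal, its entries are $\pm n^{-1/2}$, and it can be applied to a vector in time $O(n\log n)$.

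The *weight* of a vector or array is the sum of the squares of its entries. The entrywise product of two arrays is written $\xi\circ X$. The letter $g$ denotes a standard Gaussian variable, and $a_p=E|g|^p$, so that $a_1=\sqrt{2/\pi}$ and $a_2=1$. We use without comment that $|b-1|\le|b^2-1|$ for $b\ge0$.

**Definition 2.1** ([3]) A random $k\times d$ matrix $A$ has the *Johnson–Lindenstrauss property* (JLP) for the index $p$ if, with constants $c_1,c_2>0$ independent of $k$ and $d$,

$$\Pr\big[\,\big|\|Ax\|_p-1\big|>\varepsilon\,\big]\le c_1e^{-c_2k\varepsilon^2}$$

whenever $\|x\|_2=1$ and $0\le\varepsilon<1/2$.

For $k=1$ the property is trivial, so we assume $k\ge2$.

### 2.1 Statement of the Theorem

**Theorem 2.1** *Let $\delta>0$, $2\le k\le d^{1/2-\delta}$ and $p\in\{1,2\}$. There is an algorithm that uses $O(d/\delta)$ random bits to construct a $k\times d$ matrix $A$ that has JLP for the index $p$ and can be applied to any vector in time $O(\delta^{-1}d\log k)$. All constants, including $c_1$ and $c_2$, are absolute. Up to a scalar factor, the same random matrix can be used for both values of $p$.*

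For fixed $\delta$ this gives [3, Theorem 2.2]. We treat $p=2$ in Sect. 4. The case $p=1$, in Sect. 5, changes only the distribution of the entries in the last matrix.

## 3 Tools from Probability

Call a real random variable $Z$ *subgaussian* if $Ee^{sZ}\le e^{s^2/2}$ for all real $s$. A uniform random sign is subgaussian, since $\cosh s\le e^{s^2/2}$. If the $Z_j$ are independent and subgaussian and $\|u\|_2=1$, then $\sum_j u_jZ_j$ is subgaussian, since moment generating functions multiply.

The following is a form of Bernstein's inequality (see [15, Sect. 2.8]). We include its standard proof.

**Lemma 3.1** *Let $Z_1,Z_2,\dots$ be finitely many independent subgaussian variables, let $0\le w_j\le\mu$ with $\sum_jw_j=1$, and let $p\in\{1,2\}$. Then $S=\sum_jw_j|Z_j|^p$ satisfies, for all $t\ge0$,*

$$\Pr\big[|S-ES|>t\big]\le2\exp\Big(-\frac{\min\{t,t^2\}}{64\mu}\Big).$$

*Proof* Let $Z$ be subgaussian and independent of $g$. Then

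$$Ee^{Z^2/4}=Ee^{gZ/\sqrt2}\le Ee^{g^2/4}=\sqrt2.$$

As $V=|Z|^p$ is at most $1+Z^2$, we get $Ee^{V/4}\le e^{1/4}\sqrt2<2$. For $|s|\le1/4$, comparing power series gives $e^{sV}\le1+sV+16s^2(e^{V/4}-1)$. Hence $Ee^{sV}\le\exp(sEV+16s^2)$.

Apply this to each $Z_j$ with $s=\lambda w_j$. Since $\sum_jw_j^2\le\mu$,

$$Ee^{\lambda(S-ES)}\le e^{16\lambda^2\mu}\qquad\text{for }|\lambda|\le1/(4\mu).$$

Markov's inequality with $\lambda=\pm\min\{t,1\}/(32\mu)$ bounds the two tails. □

## 4 Reducing to Euclidean Space for $k\le d^{1/2-\delta}$

Let $n$ be the least power of two with $n\ge4k^{1+\delta}$. The hypotheses force $\delta<1/2$, so

$$n<8k^{3/2}\qquad\text{and}\qquad n^2<64\,d^{(1-2\delta)(1+\delta)}\le64d.$$

Padding the input with zeros, which increases $d$ by a factor of at most 65, we may assume that $n^2$ divides $d$. Put $m=d/n$, a multiple of $n$, and regard vectors in $\mathbf R^d$ as arrays with $n$ rows and $m$ columns.

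Let $T$ be the following fixed permutation of the entries. Cut each row into $m/n$ pieces of length $n$, and use the $m$ pieces, in a fixed order, as the columns of a new array. Thus *every column of $T(Y)$ is part of a row of $Y$*. When $d=n^2$, we can take $T$ to be transposition.

Put $\theta=2k/n$, and let $r$ be the least integer with $\theta^r\le1/k$. Since $\theta\le\frac12k^{-\delta}$, we have both $r\le\lceil1/\delta\rceil$ and $r\le k$. Draw $n\times m$ arrays $\xi_0,\dots,\xi_r$ whose entries are independent uniform signs. The linear map $x\mapsto Ax$ has three steps.

1. Write $x$ as an array $X_0$, and compute $X_{s+1}=T\big(H(\xi_s\circ X_s)\big)$ for $s=0,\dots,r-1$.
2. Let $z\in\mathbf R^m$ be $\sqrt n$ times the first row of $H(\xi_r\circ X_r)$.
3. Output $Ax=Gz$, where $G$ is an independent dense $k\times m$ random matrix, specified in Sect. 4.3.

From now on $\|x\|_2=1$. Each round of Step 1 is orthogonal, so every $X_s$ has weight 1.

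### 4.1 Bounding the Weight of a Row

**Lemma 4.1** *Let $X$ be a fixed array of weight 1 whose columns have weight at most $\mu$, and let $\xi$ be an array of independent uniform signs. Fix $i$, and let $y$ be $\sqrt n$ times the $i$th row of $H(\xi\circ X)$. Then for all $t\ge0$,*

$$\Pr\big[\,\big|\|y\|_2^2-1\big|>t\,\big]\le2\exp\Big(-\frac{\min\{t,t^2\}}{64\mu}\Big).$$

*Proof* Let $w_j$ be the weight of column $j$. Columns of weight zero can be ignored. We have

$$y_j=\sum_{l=1}^n\big(\sqrt n\,H_{il}X_{lj}\big)\,\xi_{lj},$$

and the squares of the coefficients add up to $w_j$. Thus $y_j=\sqrt{w_j}\,Z_j$, where $Z_j$ is subgaussian and $EZ_j^2=1$. The $Z_j$ involve different columns of $\xi$, so they are independent. Apply Lemma 3.1 to $\|y\|_2^2=\sum_jw_jZ_j^2$, which has mean 1. □

### 4.2 Controlling the Weights of the Columns

**Lemma 4.2** *Except with probability at most $2rne^{-k/64}$, every column of $X_r$ has weight at most $1/k$.*

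*Proof* The columns of $X_0$ have weight at most $1=\theta^0$. Let $s<r$, and condition on an outcome of $X_s$ whose columns have weight at most $\mu=\theta^s$. The choice of $r$ gives $k\mu>1$. Apply Lemma 4.1 with $t=k\mu$ to each of the $n$ rows of $H(\xi_s\circ X_s)$. Except with probability $2ne^{-k/64}$, all these rows have weight at most

$$\frac{1+k\mu}{n}\le\frac{2k\mu}{n}=\theta^{s+1}.$$

Each column of $X_{s+1}$ is part of one of these rows, so it obeys the same bound. A union bound over the $r$ rounds finishes the proof, as $\theta^r\le1/k$. □

This failure probability is at most $16k^{5/2}e^{-k/64}\le Ce^{-k/128}$ for an absolute constant $C$. On the complementary event, Lemma 4.1 applies to Step 2 with $\mu=1/k$. Therefore, for $0\le\varepsilon\le1$,

$$\Pr\big[\,\big|\|z\|_2-1\big|>\varepsilon\,\big]\le Ce^{-k/128}+2e^{-k\varepsilon^2/64}.\tag{4.1}$$

### 4.3 Reducing from $m$ to $k$ Coordinates

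Call a subgaussian variable $\gamma$ *admissible for $p$* if its independent copies $\gamma_j$ satisfy

$$\Big|\,E\Big|\sum_ju_j\gamma_j\Big|^p-a_p\Big|\le4k^{-1/2}\qquad\text{whenever }\|u\|_2=1.\tag{4.2}$$

A uniform sign is admissible for $p=2$, since the left side is then zero. Given an admissible $\gamma$, let the entries of $G$ be independent copies of $(ka_p)^{-1/p}\gamma$.

**Lemma 4.3** *If $\|u\|_2=1$ and $0\le\varepsilon\le1$, then $\Pr\big[\,|\|Gu\|_p-1|>\varepsilon\,\big]\le2e^{-k\varepsilon^2/1024}$.*

*Proof* We may assume $\varepsilon\ge16k^{-1/2}$, since otherwise the bound exceeds 1. The variable $S=a_p\|Gu\|_p^p$ has the form $\frac1k\sum_{i=1}^k|Z_i|^p$ with independent subgaussian $Z_i$. By (4.2), $|ES-a_p|\le\varepsilon/4$. The event in the statement implies $|S-a_p|>a_p\varepsilon\ge\varepsilon/2$, and hence $|S-ES|>\varepsilon/4$. Apply Lemma 3.1 with $\mu=1/k$. □

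Now use (4.1) with $\varepsilon/3$ in place of $\varepsilon$. Conditionally on a successful outcome of $z$, use Lemma 4.3 with $\varepsilon/3$ and $u=z/\|z\|_2$. If both steps succeed, then $\|Ax\|_p=\|z\|_2\|Gu\|_p$ lies between $(1-\varepsilon/3)^2\ge1-\varepsilon$ and $(1+\varepsilon/3)^2\le1+\varepsilon$. So for any admissible $\gamma$ and $0\le\varepsilon\le1$,

$$\Pr\big[\,\big|\|Ax\|_p-1\big|>\varepsilon\,\big]\le(C+4)\,e^{-k\varepsilon^2/9216}.\tag{4.3}$$

It remains to count operations and bits. Steps 1 and 2 consist of $r+1=O(1/\delta)$ rounds. Each uses $d$ random bits and takes time $O(mn\log n)=O(d\log k)$. The number of entries of $G$ is

$$km=kd/n\le dk^{-\delta},\tag{4.4}$$

so Step 3 takes time $O(d)$. When $\gamma$ is a sign, it also uses at most $d$ random bits. The case $p=2$ of Theorem 2.1 follows.

## 5 Reducing to Manhattan Space for $k\le d^{1/2-\delta}$

By (4.3), we only need a variable that is admissible for $p=1$. A Gaussian is one, and we round it to bound the number of random bits.

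**Lemma 5.1** *There is a variable $\gamma$, admissible for both $p=1$ and $p=2$, that can be sampled with $O(\log k)$ random bits.*

*Proof* Let $N$ be the least power of two with $N\ge k^2$. Define $0=q_0<q_1<\dots<q_N=\infty$ by $\Pr[q_i\le|g|<q_{i+1}]=1/N$, and on this event set $\gamma=\operatorname{sign}(g)\,q_i$. Sampling $\gamma$ amounts to choosing a sign and an index, which takes $1+\log_2N$ bits. Since $\gamma$ is symmetric and $|\gamma|\le|g|$, we have $Ee^{s\gamma}=E\cosh(s\gamma)\le E\cosh(sg)=e^{s^2/2}$. So $\gamma$ is subgaussian.

Bounding $|g|$ by the upper endpoint of its interval gives

$$E\big[g^2\,\mathbf 1_{|g|<q_{N-1}}\big]\le\frac1N\sum_{i=1}^{N-1}q_i^2=E\gamma^2.$$

Also $(g-\gamma)^2\le g^2-\gamma^2$, because $\gamma$ lies between $0$ and $g$. By Cauchy–Schwarz and $Eg^4=3$,

$$E(g-\gamma)^2\le1-E\gamma^2\le E\big[g^2\,\mathbf 1_{|g|\ge q_{N-1}}\big]\le\sqrt{3/N}\le2/k.\tag{5.1}$$

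Take independent copies $(g_j,\gamma_j)$ of $(g,\gamma)$ and a unit vector $u$. Put $Z=\sum_ju_j\gamma_j$ and $Z'=\sum_ju_jg_j$. Then $EZ^2=E\gamma^2$, so (5.1) gives (4.2) for $p=2$. The variable $Z'$ is standard Gaussian, and the differences $g_j-\gamma_j$ are independent with mean zero. Hence

$$\big|E|Z|-a_1\big|\le\big(E(Z-Z')^2\big)^{1/2}=\big(E(g-\gamma)^2\big)^{1/2}\le\sqrt{2/k},$$

which gives (4.2) for $p=1$. □

With this $\gamma$, the bound (4.3) holds for both values of $p$, and the two matrices differ only in the factor $(ka_p)^{-1/p}$. The running time is unchanged. By (4.4) and $\ln k\le k^\delta/\delta$, drawing $G$ takes $O(dk^{-\delta}\log k)=O(d/\delta)$ random bits. This completes the proof of Theorem 2.1. □

*Remark* The table $q_0,\dots,q_{N-1}$ depends only on $k$, and it need not be computed exactly. Suppose each entry is rounded down to a nonnegative number with error at most $\frac12k^{-1/2}$. Then $\gamma$ is still subgaussian, and $\eta=(E(g-\gamma)^2)^{1/2}\le2k^{-1/2}$. The left side of (4.2) is at most $\eta$ for $p=1$ and at most $2\eta$ for $p=2$, so $\gamma$ is still admissible.

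## 6 Future Work

- *The endpoint $k=\sqrt d$.* Take $n$ to be the least power of two with $n\ge4k$. Then $\theta\le1/2$ and $r\le\lceil\log_2k\rceil$. The same proof covers every $k\le\sqrt d$, in both norms, with time $O(d\log^2k)$ and $O(d\log k)$ random bits. Can an equally simple argument remove the extra logarithm?
- *Larger $k$.* The contraction needs $n>2k$, and a column fits inside a row only if $n^2\le d$. Our argument therefore stops at $k=O(\sqrt d)$. It does not address the conjecture in [3] that time $O(d\log d)$ is achievable for $k=d^{1-\delta}$.
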